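# Exact Conditions for the Equivalence of Flexible GCRO-DR and Flexible GMRES-DR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when two flexible methods with deflated restarting, FGCRO-DR and FGMRES-DR, coincide in exact arithmetic, excluding breakdown and stagnation at the last step of a cycle. Carvalho, Gratton, Lago, and Vasseur stated that a collinearity condition is sufficient. We show that it is not. For homogeneous preconditioners we give a necessary and sufficient condition for equality of the search spaces and harmonic Ritz values.

Our main result is a converse to the known equivalence for a fixed preconditioner. It concerns homogeneous, continuous, locally injective preconditioners that do not depend on the system, in dimension at least twice the restart length. If the end-of-cycle iterates agree for all complex systems near one nondegenerate system, then all preconditioners used before the last compared cycle coincide locally with a single matrix. For an inner solver made of $\ell\ge2$ GMRES steps, in sufficiently large dimension, the methods differ after the first restart for almost every complex system. Finally, changing one vector per cycle makes the methods equivalent for arbitrary preconditioners.

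**Key words.** flexible Krylov subspace methods, deflated restarting, harmonic Ritz values, algebraic equivalence

**AMS subject classifications.** 65F10, 65F08, 15A06

## 1. Introduction

Flexible Krylov subspace methods such as FGMRES [15] accept a different, possibly nonlinear, preconditioner at every step. They are needed when the preconditioner is itself an iterative solver; see [10] for recent convergence results. Memory constraints usually force a restart, and deflated restarting limits the resulting loss of information by keeping some harmonic Ritz vectors. Two standard realizations are GMRES-DR [13] and GCRO-DR [14]. The second is built on GCRO [4] and can recycle a subspace from one system to the next. For a fixed preconditioner and a single system they are equivalent [14, 3]. Related equivalences between deflation and augmentation are given in [6].

The flexible versions are FGMRES-DR [7] and FGCRO-DR [3]. The main theorem of Carvalho, Gratton, Lago, and Vasseur [3, Theorem 3.6] states that they produce the same iterates when two projected vectors are collinear. The same authors observed numerically that collinearity fails with an inner GMRES solver. Later work includes block solvers [8] and aerostructural applications [2]. To our knowledge, the collinearity statement, recalled in [2], has remained the only equivalence criterion for variable preconditioning.

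This paper makes four contributions.

1. We give exact criteria for a single system (Theorem 3.1). Collinearity has to be supplemented by a scalar equation. Without it, the two methods can follow any two strictly decreasing convergence curves during a cycle (Proposition 3.2), so [3, Theorem 3.6] is false as stated.
2. We prove that equivalence on an open set of systems forces the preconditioner to be locally fixed and linear before the last compared cycle (Theorem 3.7). This is the main result. It assumes homogeneous preconditioners independent of the system, the regularity in Definition 3.3, and dimension at least twice the restart length. For nondegenerate rational preconditioners in large dimension it gives a complete classification (Corollary 3.8).
3. For a class of inner Krylov solvers, which do depend on the matrix, we prove that the methods differ for almost every complex system of large enough dimension (Theorem 3.9). The class contains the inner solvers tested in [3].
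4. We modify one vector per cycle and obtain equivalence with no condition on the preconditioners (Theorem 4.1).

Section 2 describes both methods in a common form. Section 3 compares them. Section 4 presents the modified methods and their cost, and section 5 concludes.

## 2. Flexible Krylov methods with deflated restarting

### 2.1. General setting

**Notation.** The norm is Euclidean, $\Pi_{\mathcal S}$ is the orthogonal projector onto $\mathcal S$, and $\langle\cdots\rangle$ denotes a linear span. We write $a\parallel a'$ for nonzero collinear vectors. The space of complex polynomials in $t$ of degree at most $j$ is $\mathbb P_j$.

**Setting.** We solve $Ax=b$ in exact arithmetic from the zero initial guess, with $A\in\mathbb C^{n\times n}$ nonsingular. The restart length $m$ and deflation size $k$ satisfy $1\le k<m<n$. Both methods use the operator $\mathcal M_j^{(i)}$ at step $j$ of cycle $i\ge0$. An operator is *homogeneous* if $\mathcal M(\lambda s)=\lambda\mathcal M(s)$ for all complex $\lambda\ne0$. Matrices are homogeneous, and so is inner GMRES started from zero.

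**Stagnation and breakdown.** We assume that the Arnoldi process does not break down and that the last step of each cycle strictly reduces the residual norm. In statements about almost every system, these properties are proved where they are needed.

### 2.2. FGCRO-DR and FGMRES-DR

A restarted cycle begins with a *state* $(x,\mathcal Y,L)$. Here $x$ is the iterate, $\mathcal Y$ is the retained $k$-dimensional harmonic Ritz space, and $L$ is a linear map on $\mathcal Y$. With $r=b-Ax$ and $\mathcal U=L\mathcal Y$, the state satisfies

$$\mathcal V_{k+1}:=\mathcal Y\oplus\langle r\rangle=A\mathcal U\oplus\langle r\rangle,\qquad r\perp A\mathcal U. \tag{2.1}$$

Set

$$v=r/\|r\|,\qquad y=\Pi_{\mathcal Y}v,\qquad c=\|v-y\|,\qquad \widetilde v=(v-y)/c .$$

**Algorithm 1** (cycle $i$; for $i=0$, replace $k$ by $0$ in the state and in lines 1–3).

1. Take the input $s_{k+1}=v$ in FGCRO-DR, or $s_{k+1}=\widetilde v$ in FGMRES-DR.
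2. For $j=k+1,\dots,m$, compute $z_j=\mathcal M_j^{(i)}(s_j)$ and $w_j=Az_j$. Set $\mathcal V_{j+1}=\mathcal V_j\oplus\langle w_j\rangle$, and normalize $\Pi_{\mathcal V_j^\perp}w_j$ to obtain $s_{j+1}$.
3. Let $\mathcal Z_j=\mathcal U+\langle z_{k+1},\dots,z_j\rangle$. Let $x_j$ minimize the residual norm over $x+\mathcal Z_j$, with residual $r_j$. Set $x_+=x_m$ and $r_+=r_m$.
4. Extend $L$ linearly to $\mathcal V_m$ by $Ls_j=z_j$, and put $B=AL$. A harmonic Ritz pair $(\theta,u)$ satisfies $0\ne u\in\mathcal V_m$ and $Bu-\theta u\perp B\mathcal V_m$. Let $\mathcal Y_+$ be the space associated with the $k$ values of smallest modulus, with a fixed rule for ties. The next state is $(x_+,\mathcal Y_+,L|_{\mathcal Y_+})$.

This is [3, Algorithm 1] written without bases; the input $\widetilde v$ is identified in [3, Lemma 3.5]. The map $L$ is the equivalent preconditioner of that paper, where $Z_m=LW_m$ for FGCRO-DR and $Z_m=LV_m$ for FGMRES-DR.

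We have $\mathcal V_{j+1}=A\mathcal Z_j\oplus\langle r\rangle$ and $r_j^Hr=\|r_j\|^2\neq0$. Hence

$$A\mathcal Z_j=\mathcal V_{j+1}\cap r_j^\perp=\mathcal V_{j+1}\cap r_+^\perp\qquad(k\le j\le m). \tag{2.2}$$

In particular, the last step does not stagnate exactly when $r_+\notin\mathcal V_m$.

### 2.3. Polynomial description of a cycle

The next lemma restates the Krylov structure of harmonic Ritz spaces due to Morgan [12, 13]. It applies because a flexible cycle acts as a cycle with the linear preconditioner $L$, a viewpoint used in [3, 5, 7].

**Lemma 2.1.** *Each cycle has an injective linear map $K:\mathbb P_m\to\mathbb C^n$, called its Krylov map, such that*

$$K\mathbb P_{k-1}=\mathcal Y,\qquad K\mathbb P_{j-1}=\mathcal V_j\ \ (j>k),\qquad BKp=K(tp)\ \ (p\in\mathbb P_{m-1}).$$

*Moreover $r_+=K\rho$, where $\rho$ has degree $m$ and is characterized by $\rho(0)=1$ and*

$$(K\rho)^HKp=\|K\rho\|^2\,p(0)\qquad(p\in\mathbb P_m). \tag{2.3}$$

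*The harmonic Ritz values are the roots of $\rho$. Write $\rho=q\pi$, where $\pi$ has the $k$ retained roots and $q(0)=\pi(0)=1$. Then $\mathcal Y_+=K(q\mathbb P_{k-1})$, and the next Krylov map satisfies $K_+p=K(qp)$ on $\mathbb P_k$.*

Roots are counted with multiplicity. For multiple roots, the formula for $\mathcal Y_+$ is taken as its definition.

*Proof.* In cycle $0$, start from $K1=b$. Inductively, suppose that $K$ is given on $\mathbb P_k$ and that $r$ is the image of a polynomial with value $1$ at zero. Define $Kt^j=BKt^{j-1}$ for $j>k$. This vector is a nonzero multiple of $w_j$ plus an element of $A\mathcal Z_{j-1}$, which gives the first assertions.

Now $r+A\mathcal Z_m=\{Kp:p(0)=1\}$, and (2.3) expresses the normal equations. Since $r_+\notin\mathcal V_m$, we have $\deg\rho=m$. The pair $(\theta,Kp)$ is harmonic Ritz exactly when $(t-\theta)p\parallel\rho$, which identifies $\mathcal Y_+$. Finally, $r_+=K_+\pi$ and $\mathbb P_k=\mathbb P_{k-1}\oplus\langle\pi\rangle=t\mathbb P_{k-1}\oplus\langle\pi\rangle$. This gives (2.1) and the induction hypothesis for the next cycle. ∎

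The products can be recovered from $K$ by

$$w_j=K(t\,K^{-1}s_j). \tag{2.4}$$

Also, $r_+^HKq\neq0$ by (2.3). Thus $y\neq0$ in every restarted cycle, and $v$ and $\widetilde v$ are never collinear.

**Lemma 2.2.** *Let $Q$ range over the unitary matrices near $I$ that fix $\mathcal V_m$ pointwise. Replacing $w_m$ by $Qw_m$ replaces $r_+$ by $Qr_+$. A vector orthogonal to all the $Qr_+$ belongs to $A\mathcal Z_m$.*

*Proof.* The first claim holds because $Q$ fixes $r$ and $A\mathcal Z_{m-1}$. Since $r_+\notin\mathcal V_m$, the vectors $Qr_+-r_+$ span $\mathcal V_m^\perp$. The given vector therefore lies in $\mathcal V_m\cap r_+^\perp$, and (2.2) applies. ∎

## 3. Comparison of FGMRES-DR and FGCRO-DR

From now on a tilde marks quantities of FGMRES-DR. The iterates at the end of cycle $i$ are $x^{(i)}$ and $\widetilde x^{(i)}$.

### 3.1. Exact criteria for one system

Suppose that the methods enter a cycle in the same state, as they always do in cycle $1$. Write $z=z_{k+1}$ and $\widetilde z=\widetilde z_{k+1}$. For $\eta\ne0$, consider the conditions

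$$A(\widetilde z-\eta z)\in\mathcal V_{k+1}, \tag{C}$$

$$\widetilde z-\eta z\in\mathcal U, \tag{S}$$

$$c\,\widetilde z=z-Ly. \tag{E}$$

Condition (E) implies (S) with $\eta=1/c$, and (S) implies (C). Condition (S) holds for some $\eta$ exactly when $\widetilde{\mathcal Z}_{k+1}=\mathcal Z_{k+1}$. The collinearity condition [3, (3.8)] is (C) with $\eta>0$.

**Theorem 3.1.** *Suppose that both methods enter a cycle in the same state.*

*(a) Assume (C), with either $\eta>0$ or homogeneous operators. Then the following are equivalent:*

- *condition (S);*
- *$r^HA(\widetilde z-\eta z)=0$;*
- *$\widetilde{\mathcal Z}_j=\mathcal Z_j$ and $\widetilde x_j=x_j$ at every step;*
- *$\widetilde x_+=x_+$.*

*(b) For arbitrary operators, (E) holds if and only if $\widetilde L=L$. In that case the search spaces, iterates, harmonic Ritz pairs, and next states coincide.*

*(c) For homogeneous operators, the search spaces at all steps and the harmonic Ritz values coincide if and only if (E) holds.*

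*Proof.* (a) Put $\omega=\eta/|\eta|$. By (C), $\widetilde s_{k+2}=\omega s_{k+2}$. Induction gives

$$\widetilde{\mathcal V}_j=\mathcal V_j,\qquad \widetilde s_j=\omega s_j,\qquad \widetilde z_j=\omega z_j\qquad(j\ge k+2). \tag{3.1}$$

So (S) implies equality of all search spaces and iterates. If $\widetilde x_+=x_+$, then $A(\widetilde z-\eta z)\in\mathcal V_{k+1}\cap r_+^\perp=A\mathcal U$, which is (S). The scalar equation is equivalent to (S) by (2.1).

(b) Condition (E) says that $\widetilde L\widetilde v=L\widetilde v$. When it holds, (3.1) holds with $\omega=1$, so the two maps agree on $\mathcal V_m$. The other claims follow.

(c) Only necessity remains. Equal search spaces give (S) and (3.1). Start both Krylov maps from the same restriction to $\mathbb P_k$. Then $\Delta=K^{-1}-\widetilde K^{-1}$, defined on $\mathcal V_{m+1}$, vanishes on $\mathcal V_{k+1}$.

For $k+2\le j\le m$ we have $Bs_j=\widetilde Bs_j=w_j$, so $\Delta w_j=t\,\Delta s_j$. The Arnoldi recurrence then gives $\Delta s_j=\sigma_j\,\Delta s_{k+2}$ for $k+2\le j\le m+1$, with polynomials $\sigma_j$ of exact degree $j-k-2$. Since $r_+$ has a nonzero component along $s_{m+1}$,

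$$\rho-\widetilde\rho=\Delta r_+=\sigma\,\Delta s_{k+2}$$

with a nonzero polynomial $\sigma$. Equal harmonic Ritz values mean $\rho=\widetilde\rho$. Hence $\Delta=0$, so $\widetilde B=B$ and $\widetilde L=L$. ∎

By induction, for homogeneous operators the methods have the same search spaces and harmonic Ritz values in cycles $1,\dots,\nu$ exactly when (E) holds in each of them. A fixed matrix satisfies (E), which recovers [3, Corollary 3.8].

#### 3.1.1. About the collinearity condition

Part (b) below is in the spirit of the prescribed convergence results of [9, 11].

**Proposition 3.2.** *(a) Use the preconditioner $I$ in cycle $0$ and $I+\sigma A^{-1}$ in cycle $1$, with a scalar $\sigma\ne0$. For every system satisfying the standing assumptions, (C) holds in cycle $1$ with $\eta>0$, but $\widetilde x^{(1)}\ne x^{(1)}$.*

*(b) Fix a common state and two strictly decreasing positive sequences $(\gamma_j)_{j=0}^{m-k}$ and $(\widetilde\gamma_j)_{j=0}^{m-k}$ starting at $\|r\|$. There are nonsingular preconditioning matrices for which (C) holds with $\eta=1$, $\|r_{k+j}\|=\gamma_j$, and $\|\widetilde r_{k+j}\|=\widetilde\gamma_j$.*

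*Proof.* (a) Here $\mathcal U=\mathcal Y$, so $A(c\widetilde z-z)=-(A+\sigma I)y\in\mathcal V_{k+1}$. However, $v^H(A+\sigma I)y=\sigma\|y\|^2\neq0$. Apply Theorem 3.1(a).

(b) Choose real $g_j$ with $g_0=1$, $g_1>0$, and $\sum_{l\le j}g_l^2=\gamma_0^2/\gamma_j^2$. Choose $\widetilde g_j$ likewise, but with $\widetilde g_1<0$. Let $e_0=v$, and take orthonormal $e_1,\dots,e_{m-k}$ in $\mathcal V_{k+1}^\perp$. Prescribe

$$w_{k+1}=e_1-g_1e_0,\qquad \widetilde w_{k+1}=e_1-\widetilde g_1e_0,\qquad w_{k+j}=\widetilde w_{k+j}=e_j+\alpha_je_0+\beta_je_1\quad(j\ge2),$$

where $\alpha_j+\beta_jg_1=-g_j$ and $\alpha_j+\beta_j\widetilde g_1=-\widetilde g_j$. The first inputs $v,\widetilde v$ are independent, as are $w_{k+1},\widetilde w_{k+1}$. The later inputs are $e_1,e_2,\dots$ in both methods. Hence nonsingular matrices realize these products.

By (2.2), $r_{k+j}$ is the projection of $r$ onto the line through $\sum_{l\le j}g_le_l$, and its norm is $\gamma_j$. The same argument applies to $\widetilde r_{k+j}$. ∎

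Part (a) satisfies the hypotheses of [3, Theorem 3.6] and violates its conclusion. The faulty step is [3, (3.36)]. It identifies $\widetilde Lv$ with $\mathcal M_{k+1}(v)$, which amounts to assuming (E).

#### 3.1.2. An exact illustration

Take $m=2$, $k=1$, $\sigma=1$, $A=\operatorname{diag}(1,3,5)$, and $b=(\sqrt5,\sqrt{10},1)^T$. Put $D=\operatorname{diag}(b)$. Cycle $0$ has harmonic Ritz values $2$ and $4$, and

$$r=\tfrac18D(3,-1,3)^T,\qquad \mathcal Y=\langle D(3,1,-1)^T\rangle,\qquad \widetilde v\parallel D(9,-11,25)^T.$$

Then $Az\parallel D(3,-2,9)^T$ and $A\widetilde z\parallel D(9,-22,75)^T$. Although (C) holds, the squared residual norms after cycle $1$ are $45/574$ for FGCRO-DR and $441/4646$ for FGMRES-DR.

### 3.2. Perturbations of the system

For one system, a variable preconditioner can be tailored to satisfy (E). We now ask which preconditioners give equal iterates on an open set of systems. In sections 3.2 and 3.3, the operators are homogeneous and do not depend on $(A,b)$. This is the situation when preconditioners built for a reference matrix are reused for nearby matrices. Fix $\nu\ge1$ and let $N=m+\nu(m-k)$.

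**Definition 3.3** (regular system). *A system $(A,b)$ is regular if both methods satisfy the standing assumptions in cycles $0,\dots,\nu$ and, in these cycles:*

1. *the harmonic Ritz values of each cycle have distinct moduli;*
2. *each operator is continuous and injective near the vectors to which it is applied;*
3. *the $N$ vectors $z_j$ computed by FGCRO-DR are linearly independent.*

Regular systems form an open subset of $\mathbb C^{n\times n}\times\mathbb C^n$. We call $b$ and the $N$ products $w_j$ of FGCRO-DR the *data* of the system. Since $Bs_j=w_j$, the data alone determine the inputs, residuals, Krylov maps, and harmonic Ritz spaces of that method. Applying a unitary matrix to the data applies it to all these objects.

By a *frame* we mean an orthonormal list $u=(u_1,\dots,u_m)$. The frame of a cycle is obtained by orthonormalizing $K1,\dots,Kt^{m-1}$.

**Lemma 3.4.** *Let $(A,b)$ be regular, and fix a cycle $i\le\nu$ of FGCRO-DR. Each of the following is realized by a nearby system:*

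*(a) any small perturbation of the data;*

*(b) any small perturbation $K'$ of $K$;*

*(c) any $\rho'\in\mathbb P_m$ near $\rho$ with $\rho'(0)=1$, changing no datum except the last product $w_m$ of the cycle;*

*(d) any triple $(u,\mathcal Y',r')$ near $(u^*,\mathcal Y_+,r_+)$ with $\mathcal Y'\subset\langle u\rangle$, as the frame, retained space, and final residual of the cycle. Here $u^*$ is the original frame, and the $u_j$ are realized up to unimodular factors.*

*Proof.* (a) Run the algorithm with the prescribed right-hand side and products. Collect the products in $W'$ and the outputs of the preconditioners in $Z'$. By continuity $Z'$ has full column rank. The matrix $A'=A+(W'-AZ')Z'^\dagger$ is close to $A$ and satisfies $A'Z'=W'$.

(b) We use induction on $i$. By (a) and (2.4), it suffices to realize $K'$ on $\mathbb P_k$. For $i=0$, take $b'=K'1$.

For $i\ge1$, let $J$ be the preceding Krylov map, with residual polynomial $q\pi$. Let $\pi'$ minimize $\|K'p\|$ over $p\in\mathbb P_k$ with $p(0)=1$, and put $r'=K'\pi'$. Then $\pi'$ and $r'$ are close to $\pi$ and $r$. Since $q(0)\ne0$, we have $\mathbb P_m=q\mathbb P_k\oplus\langle t,\dots,t^{m-k}\rangle$. Define

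$$J'(qp)=K'p\quad(p\in\mathbb P_k),\qquad J't^j=\Pi_{\langle r'\rangle^\perp}Jt^j\quad(1\le j\le m-k).$$

The map $J'$ is close to $J$, because $Jt^j\perp r$. It satisfies (2.3) with residual polynomial $q\pi'$, and the roots of $\pi'$ are the retained ones. By induction $J'$ is realized, and its restart gives $K'$ on $\mathbb P_k$.

(c) Set $K'=K$ on $\mathbb P_{m-1}$ and $K'\rho'=K\rho$. Then (2.3) holds for $(K',\rho')$. By (2.4), only $w_m$ changes.

(d) Let $d=m-k$, and let $\Theta$ be the linear map with $\Theta u_j^*=u_j$. Since $\mathbb P_{m-1}=\mathbb P_{d-1}\oplus q\mathbb P_{k-1}$, there is a projector $\Xi$ of $\langle u\rangle$ onto $\mathcal Y'$ along $\langle u_1,\dots,u_d\rangle$. Define

$$K''=\Theta K\ \text{ on }\mathbb P_{d-1},\qquad K''=\Xi\Theta K\ \text{ on }q\mathbb P_{k-1},\qquad K''\rho=r'.$$

Then $K''$ is close to $K$, and

$$K''\mathbb P_{j-1}=\langle u_1,\dots,u_j\rangle\quad(j\le m),\qquad K''(q\mathbb P_{k-1})=\mathcal Y'.$$

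Add a small multiple of $K''1$ to each $K''t^j$ with $0\le j<d$, and a small multiple of $K''q$ to each $K''(t^jq)$ with $0\le j<k$. The resulting map $K'$ preserves the displayed spaces. Since $r_+^HK1=r_+^HKq\ne0$, the multiples can be chosen so that $r'^HK'p=\|r'\|^2p(0)$ for all $p$. The residual polynomial is then still $\rho$, and (b) applies. ∎

The next lemma recovers information on the first step of a cycle from its last iterate.

**Lemma 3.5.** *Let $n\ge2m$ and $1\le i\le\nu$. Suppose that, on an open set $\Omega$ of regular systems, the methods have the same search spaces before cycle $i$ and $\widetilde x^{(i)}=x^{(i)}$. Then $\widetilde{\mathcal Z}_{k+1}=\mathcal Z_{k+1}$ and $\widetilde{\mathcal U}=\mathcal U$ in cycle $i$, throughout $\Omega$.*

*Proof.* Fix a system in $\Omega$, and let $\Omega'\subset\Omega$ consist of the systems with the same data before cycle $i$. Their matrices agree on the span $\mathcal E$ of the earlier search spaces. Hence $\widetilde{\mathcal Z}_{k+1}$ is constant on $\Omega'$. Fix $f\in\widetilde{\mathcal Z}_{k+1}$. Since $r_+=\widetilde r_+$,

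$$r_+^HAf=0\qquad\text{throughout }\Omega'. \tag{3.2}$$

First, $f\in\mathcal E+\mathcal Z_m$. Otherwise there is a small matrix $E$ that vanishes on this space and has $r_+^HEf\ne0$. Replacing $A$ by $A+E$ preserves $r_+$ and contradicts (3.2).

Write $f=f_0+\gamma z_m$ with $f_0\in\mathcal E+\mathcal Z_{m-1}$. By Lemma 3.4(a), we may rotate $w_m$ as in Lemma 2.2. This changes neither $z_m$ nor $Af_0$, so (3.2) gives $Af_0\perp Qr_+$. Thus $f\in\mathcal Z_m$ throughout $\Omega'$.

Suppose that $f\in\mathcal Z_j$ throughout $\Omega'$ for some $j\ge k+2$, but $f\notin\mathcal Z_{j-1}$ for one system. Vary its product $w_{j-1}$. The space $\mathcal Z_{j-1}$ stays fixed, while $s_j$ covers an open subset of the unit sphere of $\mathcal V_{j-1}^\perp$. All the resulting $z_j$ lie in $\mathcal Z_{j-1}+\langle f\rangle$.

By homogeneity, $\mathcal M_j^{(i)}$ then maps an open subset of a space of dimension $n-j+1$ continuously and injectively into a space of dimension $j$. Since $n-j+1>j$, this contradicts invariance of domain. Descending induction gives $f\in\mathcal Z_{k+1}$.

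The spaces $\widetilde{\mathcal Z}_{k+1}$ and $\mathcal Z_{k+1}$ have the same dimension, so they are equal. Finally, $\widetilde{\mathcal U}\subset\mathcal E\cap\mathcal Z_{k+1}=\mathcal U$, because $z_{k+1}\notin\mathcal E$. ∎

We also need to solve a functional equation. The result is related to local forms of the fundamental theorem of projective geometry; compare [1, 16]. We prove it directly.

**Lemma 3.6.** *Let $u^*$ be a frame, let $\mathcal Y_*\subset\langle u^*\rangle$ have dimension $k$, and let $r_*\notin\langle u^*\rangle$. Let $\mathcal F_j$ be continuous near $u_j^*$, and define the linear map $L_u$ on $\langle u\rangle$ by $L_uu_j=\mathcal F_j(u_j)$. Let $\mathcal N$ be homogeneous, and continuous and injective near $r_*$. Assume that $\mathcal F_1(u_1^*),\dots,\mathcal F_m(u_m^*),\mathcal N(r_*)$ are independent. Suppose that*

$$\mathcal N(r+h)\in\langle\mathcal N(r)\rangle+L_u\mathcal Y \tag{3.3}$$

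*for all $(u,\mathcal Y,r,h)$ near $(u^*,\mathcal Y_*,r_*,0)$ with $h\in\mathcal Y\subset\langle u\rangle$. Then there is a nonsingular matrix $M$ such that $L_u=M$ on $\langle u\rangle$ for all $u$ near $u^*$, and $\mathcal N(r)\parallel Mr$ for all $r$ near $r_*$.*

*Proof.* Near $r_*$, the relation $\mathcal N(r)\parallel\mathcal N(r')$ implies $r\parallel r'$. Indeed, the proportionality factor is close to $1$, so homogeneity and injectivity apply. The neighborhoods below can be chosen uniformly in $(u,r)$.

*Part I: one frame.* Put $U=[u_1,\dots,u_m]$, and let $a_*$ be the coordinate vector in $u^*$ of a nonzero element of $\mathcal Y_*$. Let $a$ lie in a small ball $\mathcal B$ about $a_*$. Since $k<m$, the admissible spaces $\mathcal Y$ containing $Ua$ intersect in $\langle Ua\rangle$. By (3.3) and the independence assumption,

$$\mathcal N(r+\epsilon Ua)\in\langle\mathcal N(r),L_uUa\rangle\qquad(a\in\mathcal B,\ \epsilon\in\mathbb C\text{ small}).$$

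Choose a basis $a_1,\dots,a_m$ of $\mathbb C^m$ in $\mathcal B$, and move along these directions in turn. For small $\xi\in\mathbb C^m$ we obtain a unique $f(\xi)\in\mathbb C^m$ with

$$\mathcal N(r+U\xi)\parallel\mathcal N(r)+L_uUf(\xi).$$

It satisfies $f(0)=0$ and $f(\xi+\epsilon a)-f(\xi)\in\langle a\rangle$ for $a\in\mathcal B$. Therefore $f(\sum\xi_ja_j)=\sum f_j(\xi_j)a_j$ for some scalar functions $f_j$.

Take $a=\sum\alpha_ja_j$ with all $\alpha_j$ near $1/m$. Since $f(\epsilon a)\in\langle a\rangle$, the quotient $f_j(\epsilon\alpha_j)/(\epsilon\alpha_j)$ does not depend on $j$. The $\alpha_j$ vary independently and $m\ge2$. So the functions $f_j(\epsilon)/\epsilon$ are locally constant on a punctured disc and have a common value $\lambda(u,r)$. We conclude that

$$\mathcal N(r+h)\parallel\mathcal N(r)+\lambda(u,r)L_uh\qquad(h\in\langle u\rangle\text{ small}). \tag{3.4}$$

The opening remark shows that $\lambda\ne0$.

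*Part II: varying the frame.* Taking $h\in\langle u_1\rangle$ in (3.4) shows that $\lambda$ is determined by $(u_1,r)$. Likewise, it is determined by $(u_2,r)$. Since $n\ge3$, we can fix a unit vector $e\perp u_2^*$ close to $u_1^*$ but not collinear with it. For every $u_1$ sufficiently close to $u_1^*$, some unit vector $u_2$ near $u_2^*$ is orthogonal to both $u_1$ and $e$. Comparing frames that begin with $(u_1,u_2)$ and $(e,u_2)$ shows that $\lambda=\lambda(r)$.

Put $G(r)=\mathcal N(r)/\lambda(r)$. By (3.4), $G(r+h)=\mu\,(G(r)+L_uh)$ for a scalar $\mu$. For small nonzero $h'\in\langle u\rangle$, the vector $G(r+h+h')$ is collinear with both $G(r+h)+L_uh'$ and $G(r)+L_u(h+h')$. Independence forces $\mu=1$, so

$$G(r+h)=G(r)+L_uh\qquad(h\in\langle u\rangle\text{ small}). \tag{3.5}$$

Choose a basis $e_1,\dots,e_n$ of $\mathbb C^n$ made of unit vectors near $u_1^*$, and define $Me_l=\mathcal F_1(e_l)$. Applying (3.5) along each $e_l$ gives $G(r+h)=G(r)+Mh$ for all small $h\in\mathbb C^n$. Comparison with (3.5) gives $L_u=M$ on $\langle u\rangle$.

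If $Mh=0$ with $h$ small, the opening remark gives $h\in\langle r\rangle$ for every $r$ near $r_*$, so $h=0$. Finally, taking $h=\epsilon r$ and using homogeneity gives $Mr\parallel\mathcal N(r)$. ∎

### 3.3. Equivalence forces a fixed preconditioner

Only the iterates at the ends of the cycles are compared in the following theorem, and no differentiability is assumed.

**Theorem 3.7.** *Let $n\ge2m$, and let the operators be homogeneous and independent of the system. Suppose that $\widetilde x^{(i)}=x^{(i)}$ for $i=1,\dots,\nu$ on a neighborhood of a regular system $(A,b)$. Then there is one nonsingular matrix $M$ such that:*

*(a) every operator $\mathcal M_j^{(i)}$ with $0\le i<\nu$ coincides with $M$ near each vector to which either method applies it when solving $Ax=b$;*

*(b) $\mathcal M_{k+1}^{(\nu)}(s)\parallel Ms$ for all $s$ near the vector to which FGCRO-DR applies this operator.*

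*Proof.* Let $\Omega$ be an open neighborhood of $(A,b)$, made of regular systems, on which the iterates agree.

*Part I: on $\Omega$, (S) holds in cycles $1,\dots,\nu$ and (E) holds in cycles $1,\dots,\nu-1$.* Suppose that (E) holds in all restarted cycles before cycle $i$. By Theorem 3.1(b), the methods enter cycle $i$ in the same state. Lemma 3.5 gives (S), so all search spaces of cycle $i$ agree.

Let $i<\nu$. Lemma 3.5 applied to cycle $i+1$ gives $\widetilde L\widetilde{\mathcal Y}_+=L\mathcal Y_+$. By (2.1) and $r_+\notin\mathcal V_m$,

$$\mathcal Y_+=\mathcal V_m\cap\bigl(AL\mathcal Y_++\langle r_+\rangle\bigr).$$

The same formula holds for FGMRES-DR, so $\widetilde{\mathcal Y}_+=\mathcal Y_+$. This space is therefore invariant under $\widetilde L^{-1}L$.

By (3.1), $L$ and $\widetilde L$ agree on $\mathcal V_m\cap\widetilde v^\perp$. Thus

$$\widetilde L^{-1}L=I+e\,\widetilde v^H\ \text{ on }\mathcal V_m,\qquad e=\widetilde L^{-1}L\widetilde v-\widetilde v\in\mathcal V_{k+1}.$$

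The vector $e$ depends only on the data before cycle $i$, and (E) means $e=0$. Invariance gives

$$e\in K(q\mathbb P_{k-1})\qquad\text{or}\qquad\widetilde v\perp K(q\mathbb P_{k-1}). \tag{3.6}$$

By Lemma 3.4(c), $q$ can range over an open subset of $\{q\in\mathbb P_{m-k}:q(0)=1\}$ while $e$, $\widetilde v$, and $K|_{\mathbb P_{m-1}}$ stay fixed. Suppose $e\ne0$. The first alternative requires $q$ to divide $K^{-1}e$, so it holds for finitely many $q$. The second defines a proper linear subspace of $\mathbb P_{m-k}$, because the spaces $q\mathbb P_{k-1}$ together span $\mathbb P_{m-1}$. These two sets cannot cover the open subset. Hence $e=0$.

*Part II: construction of $M$.* We prove by induction on $i<\nu$ that $L=M$ on $\mathcal V_m$ in cycle $i$, for all systems near $(A,b)$. By Part I, both methods have the same $L$ and $K$ in that cycle.

Let $u$ be its frame. For $j>k$, and for all $j$ if $i=0$, the vector $u_j$ is a unimodular multiple of $\widetilde s_j$. For these indices set $\mathcal F_j=\mathcal M_j^{(i)}$. For $i\ge1$ and $j\le k$, set $\mathcal F_j=M$. Homogeneity and the induction hypothesis give $L=L_u$.

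Put $\mathcal N=\mathcal M_{k+1}^{(i+1)}$. Condition (S) in cycle $i+1$, together with Lemma 3.4(d), gives

$$\langle\mathcal N(r')\rangle+L_u\mathcal Y'=\langle\mathcal N(\Pi_{\mathcal Y'^\perp}r')\rangle+L_u\mathcal Y'$$

for all triples $(u,\mathcal Y',r')$ near the original one with $\mathcal Y'\subset\langle u\rangle$. The right-hand side is unchanged when a vector of $\mathcal Y'$ is added to $r'$. This proves (3.3). The other hypotheses of Lemma 3.6 follow from regularity.

We obtain a nonsingular $M'$ with $L_u=M'$ and $\mathcal N(r')\parallel M'r'$. For $i=0$, define $M=M'$. For $i\ge1$, we have $M'u_1=\mathcal F_1(u_1)=Mu_1$ on an open subset of the unit sphere, so $M'=M$. This completes the induction, and $i=\nu-1$ gives (b).

Every input $s$ of either method in a cycle $i<\nu$ now satisfies $\mathcal M_j^{(i)}(s)=Ls=Ms$. When unitary matrices near $I$ are applied to the data, $s$ covers a neighborhood in the unit sphere. Homogeneity gives (a). ∎

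#### 3.3.1. A consequence of Theorem 3.7

Call an operator *nondegenerate rational* if it is rational in the real and imaginary parts of its argument and its real Jacobian determinant is not identically zero. Nonsingular matrices are examples. "Almost every" refers to Lebesgue measure on $\mathbb C^{n\times n}\times\mathbb C^n$.

**Corollary 3.8.** *Let $n\ge N+m$. Let the operators be homogeneous, nondegenerate rational, and independent of the system. Then exactly one of the following holds.*

*(a) There is a nonsingular $M$ with $\mathcal M_j^{(i)}=M$ for all $j$ and all $i<\nu$, and $\mathcal M_{k+1}^{(\nu)}(s)\in\langle Ms\rangle$ wherever this operator is defined. In this case the iterates agree at every step of cycles $0,\dots,\nu$ for almost every system.*

*(b) For almost every system, $\widetilde x^{(i)}\ne x^{(i)}$ for some $i\le\nu$.*

*Proof.* We first show that a system with independent standard complex Gaussian entries is almost surely regular. Consider either method and number its steps consecutively. Suppose that its first $\tau$ preconditioned vectors are almost surely independent. Conditionally on the past, each of their products with $A$ is a nondegenerate Gaussian vector. So $b$ and the first $\tau$ products have a joint density, and null sets of these data may be discarded.

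Breakdown and stagnation each confine the last product to a proper subspace. At the end of a cycle, the construction in Lemma 3.4(c) gives smooth local sections of the map $w_m\mapsto\rho$. This map is therefore a submersion, and equal moduli occur only on a null set.

Let $\tau<N$. The next input is a unitarily equivariant function of the data. It therefore almost surely avoids the null cone on which the next operator is undefined or has singular Jacobian. Off this cone, the vectors mapped into the span of the first $\tau$ preconditioned vectors form a manifold of real dimension at most $2\tau$.

Rotate the last product $w_j$ by the unitary matrices fixing $\mathcal V_j$. These rotations preserve Lebesgue measure and the manifold. They move the next input over a sphere of real dimension at least $2(n-m)-1>2\tau$. Hence the next preconditioned vector is almost surely independent of the previous ones. This completes the induction.

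The iterates are real analytic on the open set of regular systems. If (b) fails, they agree on a set of positive measure, and hence on a nonempty open set. Theorem 3.7 and rationality then give the identities in (a). Conversely, these identities give (E) in cycles $1,\dots,\nu-1$ and (S) in cycle $\nu$, so Theorem 3.1 applies. ∎

In particular, let $n\ge3m-k$ and use one operator of this class at all steps. Unless it is linear, the methods differ after the first restart for almost every system.

### 3.4. About inner Krylov solvers

An inner solver applied to $A$ itself depends on the system and needs a separate argument. For unit vectors $s$, consider

$$\mathcal M(s)=p_s(A)s,\qquad p_s\in\mathbb P_{\ell-1}, \tag{3.7}$$

where the coefficients of $p_s$ are fixed rational functions of the Gram matrix of $s,As,\dots,A^\ell s$. We assume that the leading coefficient is not identically zero. We call the rule *adaptive* if its values $p_s$ are not all multiples of one polynomial.

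For $\ell$ steps of GMRES started from zero, the coefficient vector is $(X^HX)^{-1}X^Hs$ with $X=[As,\dots,A^\ell s]$. It covers an open subset of $\mathbb C^\ell$, so this rule is adaptive for $\ell\ge2$.

**Theorem 3.9.** *Let $n>\ell(2m-k)$, and use an adaptive rule (3.7) at all steps. Then $\widetilde x^{(1)}\ne x^{(1)}$ for almost every complex system. This applies in particular to $\ell\ge2$ inner GMRES steps.*

*Proof. Part I: generic properties.* Put $T=\ell(2m-k)$ and $\kappa_j=A^jb$ for $0\le j\le T$. For Gaussian $(A,b)$, conditioning as above shows that these vectors have a joint density and are almost surely linearly independent. They determine cycles $0$ and $1$ of both methods. We may thus treat them as free variables, and define the degree of a vector $f(A)b$ as $\deg f$.

Let an input $s$ have degree $\delta$ and be determined by $\kappa_0,\dots,\kappa_\delta$. With these vectors fixed, the map

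$$(\kappa_{\delta+1},\dots,\kappa_{\delta+\ell})\longmapsto(As,\dots,A^\ell s) \tag{3.8}$$

is an affine bijection. So $p_s$ is almost surely defined and of degree $\ell-1$. There is then no breakdown, and the next Arnoldi vector has degree $\delta+\ell$.

Apply a unitary $Q$ with $Qs=s$ to the vectors on the right of (3.8). This preserves $p_s$ and Lebesgue measure, and it replaces the product $w$ by $Qw$. Since $w\notin\langle s\rangle$, the step almost surely does not stagnate, provided that $s$ is not collinear with the current residual. The proviso holds for $\widetilde v$ in cycle $1$. It also holds after the first step of any cycle, because then $s\perp r$, whereas the current residual is not orthogonal to $r$.

In cycle $0$ we thus have $\deg s_j=(j-1)\ell$ and $\deg z_j=j\ell-1$. At the start of cycle $1$:

- $v$ and $\widetilde v$ have degree $m\ell$;
- $y\ne0$ has degree at most $(m-1)\ell$, divisible by $\ell$;
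- every nonzero vector of $\mathcal U$ has degree less than $m\ell$ and congruent to $-1$ modulo $\ell$.

*Part II: equality implies (S).* Suppose that the iterates agree on a set of positive measure. By Fubini's theorem and analyticity, we can fix $\kappa_0,\dots,\kappa_{m\ell}$ so that the iterates agree, and the properties of Part I hold, on a nonempty open set $\Omega$ of the remaining vectors. The objects $v$, $y$, and $\mathcal U$ are constant on $\Omega$.

If $m=k+1$, the common correction has a nonzero component along $\widetilde z$, since FGMRES-DR does not stagnate. This gives (S).

If $m\ge k+2$, then $A\widetilde z$ does not depend on the last $\ell$ vectors $\kappa_j$. By (3.8), these vectors can be varied so as to rotate $w_m$ as in Lemma 2.2. Since $A\widetilde z\perp\widetilde r_+=r_+$ on $\Omega$, we obtain $\widetilde z\in\mathcal Z_m$. The vectors $z_{k+2},\dots,z_m$ have distinct degrees, all larger than $\deg\widetilde z=\deg z$. So (S) holds again.

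*Part III: (S) contradicts adaptivity.* Since $c\widetilde v=v-y$, condition (S) reads

$$(p_{\widetilde v}-c\eta\,p_v)(A)\,v-p_{\widetilde v}(A)\,y\in\mathcal U .$$

If the first term were nonzero, it would have degree at least $m\ell$. The second term and the elements of $\mathcal U$ have smaller degree. Hence $p_{\widetilde v}=c\eta\,p_v$, and $p_v$ belongs to the fixed linear space

$$\{p\in\mathbb P_{\ell-1}:p(A)y\in\mathcal U\}.$$

By the congruences in Part I, every nonzero element of this space has degree exactly $\ell-1$. Its dimension is therefore at most one. By (3.8), the Gram matrix of $v,\dots,A^\ell v$ covers an open set of positive definite matrices with first entry $1$. By rationality, all values of the rule are multiples of one polynomial, which is a contradiction. ∎

## 4. Unconditionally equivalent variants

### 4.1. Modification of one vector

Condition (E) can be built into either algorithm by redefining its first preconditioned vector.

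**Theorem 4.1.** *Let the operators be arbitrary, and let the standing assumptions hold for the method being reproduced.*

*(a) In each restarted cycle of FGCRO-DR, set*

$$z_{k+1}=c\,\mathcal M_{k+1}^{(i)}(\widetilde v)+Ly. \tag{4.1}$$

*The resulting method has the same search spaces, iterates, and harmonic Ritz pairs as FGMRES-DR in every cycle.*

*(b) In each restarted cycle of FGMRES-DR, set $\widetilde z_{k+1}=(\mathcal M_{k+1}^{(i)}(v)-Ly)/c$. The resulting method reproduces FGCRO-DR in the same sense.*

*Proof.* Each formula enforces (E) whenever the states agree. The proof of Theorem 3.1(b) uses only the vectors $z$ and $\widetilde z$, not the way they were obtained. Since the states agree after cycle $0$, the result follows by induction. ∎

### 4.2. Computational cost and storage

We use the matrices $V_{k+1}$, $W_k$, and $Z_k$ of [3, Algorithm 1]. They satisfy $\mathcal Y=\operatorname{range}(W_k)$, $Z_k=LW_k$, and $v=V_{k+1}e_{k+1}$, where $e_{k+1}$ is the last canonical vector of $\mathbb C^{k+1}$. The matrix $\Gamma=V_{k+1}^HW_k$ is already available at a cost independent of $n$ [3, section 4.1.1]. By (2.1), $W_k=V_{k+1}\Gamma$. With $a=\Gamma^\dagger e_{k+1}$ and $g=e_{k+1}-\Gamma a$, we obtain

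$$c=\|g\|,\qquad\widetilde v=V_{k+1}(g/c),\qquad Ly=Z_ka .$$

Thus (4.1) adds about $4(k+1)n$ operations per cycle, apart from work independent of $n$. It needs no additional product with $A$ and no additional preconditioner application. The vector $\widetilde v$ can be held temporarily in the column reserved for the next Arnoldi vector.

## 5. Conclusion and perspectives

We have replaced the collinearity criterion for FGCRO-DR and FGMRES-DR by exact conditions. For homogeneous preconditioners independent of the system and $n\ge2m$, Theorem 3.7 shows that equivalence near a regular system requires a locally fixed linear preconditioner before the last compared cycle. In large dimension, adaptive inner Krylov solvers separate the methods for almost every complex system. Formula (4.1) restores equivalence for arbitrary preconditioners.

Theorems 3.7 and 3.9 use unstructured complex perturbations. They make no claim for real, Hermitian, or sparse families, or for a fixed matrix with varying right-hand side. Theorem 3.9 also leaves open inner solvers that only rescale a fixed polynomial, such as a single GMRES step. These cases and block versions are natural subjects for further work.
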